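# Deterministic polynomial-time inference for a class of well-conditioned spatial models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior computation for spatial generalized linear models usually forces a choice. Simulation can be made as accurate as desired, but its error is random. Analytical approximations are automatic, but the user cannot prescribe their error. We show that for a large class of models both advantages are available at polynomial cost. The models have a Gaussian Markov random field prior on $N$ sites and an arbitrary log-concave likelihood at each site. The precision matrix must have bounded degree and bounded condition number, and must either be uniformly diagonally dominant or have a graph of polynomial growth. We give a deterministic algorithm that computes the marginal likelihood to relative error $\varepsilon$. The number of arithmetic operations and one-dimensional integrals it uses is polynomial in $N$ and $1/\varepsilon$, and logarithmic in a measure of the size of the data. All posterior means and marginal distributions are obtained at a cost linear in $N$. The exponents depend on the fixed bounds just listed. Weak dependence, large counts and smooth likelihoods are not required. The result extends to the Poisson disease mapping model with unknown precisions and a proper conditional autoregressive prior whose dependence parameter is bounded away from one.

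## 1 Introduction

A spatial generalized linear model has at least one latent variable for each region, so its posterior summaries are integrals whose dimension grows with the data. Haran and Tierney (2012) asked how far the computation of such integrals can be automated while its accuracy stays under rigorous control. For the disease mapping model of Besag, York and Mollié (1991), they turned an analytical approximation into a uniformly ergodic independence sampler and supplied a stopping rule. Their guarantee is asymptotic in the length of the run, and it does not say how the work grows with the number of regions. They also remarked that purely analytical methods avoid the difficulties of Markov chains altogether. One of their reasons for sampling nonetheless was that users want to choose the accuracy of what they report.

In this paper we show that sampling is not needed for that purpose when the prior is a well-conditioned Markov random field of one of the two types described in Section 3. We construct an algorithm with four properties: (i) it uses no random numbers, so its error bound holds with certainty; (ii) it attains any prescribed accuracy $\varepsilon$ for every data set; (iii) its cost is polynomial in the number of sites and in $1/\varepsilon$; and (iv) it accepts any log-concave site likelihood, including Poisson likelihoods with zero counts, binary likelihoods and hard constraints. Cost is counted in real arithmetic operations and one-dimensional integrals. In this model of computation the algorithm is a fully polynomial-time approximation scheme for the marginal likelihood.

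The main tool is a power series for a posterior mean. It converges geometrically, at a rate that depends neither on the dimension nor on the data, and its first $k$ terms can be computed at a cost that is only exponential in $k$. Together these two facts give polynomial time.

The results are about complexity. The exponents grow with the condition number of the prior, and we make no claim that the algorithm competes with existing software. Our application uses a proper autoregressive prior. The intrinsic prior used by Haran and Tierney is a limiting case that we do not cover.

Section 2 reviews earlier work, and Section 3 describes the models. In Section 4 we construct the series and state the main theorem. Section 5 treats disease mapping with unknown precisions, and Section 6 discusses what remains open. Proofs are in the appendices.

## 2 Background

### 2.1 Analytical approximations

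The Laplace approximations of Tierney and Kadane (1986) and their nested form, INLA (Rue, Martino and Chopin, 2009), are the standard deterministic methods for these models. Their usual justification requires the information about each latent variable to grow, and it can fail when the dimension is comparable to the number of observations (Shun and McCullagh, 1995). The error can sometimes be assessed (Dehaene, 2019), or it can be removed by a Monte Carlo correction (Haran and Tierney, 2012; Lindsten, Helske and Vihola, 2018). Product quadrature removes it deterministically, at a cost exponential in the dimension.

### 2.2 Deterministic counting and integration

Log-concave functions can be integrated in randomized polynomial time (Lovász and Vempala, 2006). No deterministic method that only evaluates the function can do this in general (Bárány and Füredi, 1987), so further structure must be used.

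For Markov random fields with finitely many states there are two main approaches. One truncates an exact recursion for marginal probabilities (Weitz, 2006; Gamarnik and Katz, 2012). The other truncates the Taylor series of a holomorphic function (Barvinok, 2016; Patel and Regts, 2017). We borrow from both. We also use the observation that a contracting real recursion remains stable in a small complex neighborhood (Peters and Regts, 2019; Shao and Sun, 2021). Chen, Feng, Guo, Zhang and Zou (2024) obtain polynomial time from a coupling condition, by repeatedly improving rough estimates of marginals on balls. Their exponent depends on the number of states and on a lower bound for marginal probabilities. It therefore does not stay bounded when a continuous model is discretized more and more finely.

Less is known for continuous variables. Gamarnik and Smedira (2024) give a quasi-polynomial algorithm for bounded variables whose interaction factors are within $1+O(\Delta^{-2})$ of a constant, where $\Delta$ is the maximum degree. Bencs and Regts (2024) reach polynomial time for the volumes of a particular family of polytopes, again under a weak interaction condition. We know of no earlier deterministic polynomial-time scheme for the models below, in which the variables are unbounded and the dependence need not be weak.

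### 2.3 Log-concave densities

We use three standard facts. First, integrating some of the variables out of a log-concave function leaves a log-concave function (Prékopa, 1973). Second, if $y$ has density proportional to $\exp(-\frac12y^TAy)$ times a log-concave function, with $A$ positive definite, then

$$\operatorname{Var}(y_j)\le (A^{-1})_{jj},\qquad E e^{s(y_j-Ey_j)}\le \exp\{s^2(A^{-1})_{jj}/2\}. \tag{1}$$

The first inequality is due to Brascamp and Lieb (1976), and the second follows by applying it to all exponential tilts. Third, in one dimension such a density is a normal density centered at its mode, with variance $1/A$, times a factor that is nonincreasing away from the mode. Its mean is therefore within $A^{-1/2}$ of its mode.

## 3 Latent Gaussian models for spatial data

For fixed hyperparameters we consider the posterior density

$$\pi(x)=\frac1Z\exp\Big(-\frac12x^TAx\Big)\prod_{i=1}^N\ell_i(x_i),\qquad x\in\mathbb R^N. \tag{2}$$

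Each $\ell_i:\mathbb R\to[0,\infty)$ is log-concave and positive on some open interval. The marginal likelihood is $(2\pi)^{-N/2}|A|^{1/2}Z$. When the $\ell_i$ are indicators of intervals, this is a multivariate normal rectangle probability. We write $m$ for the posterior mean.

Sites $u\ne v$ are neighbors if $A_{uv}\ne0$. Distances refer to this graph, which is supplied as lists of neighbors. Fix $\kappa\ge2$ and $\Delta\ge2$. We assume that

$$\text{the eigenvalues of } A \text{ lie in } [1/\kappa,1],\quad\text{and each site has at most } \Delta \text{ neighbors.} \tag{3}$$

The upper bound on the eigenvalues only fixes the units of $x$, so (3) places no restriction on an overall precision parameter. We also assume one of the following.

* **(C1)** $A_{jj}-\sum_{v\ne j}|A_{jv}|\ge1/\kappa$ for every $j$.
* **(C2)** For a fixed $D$, every ball of radius $R\ge 1$ contains at most $(1+R)^D$ sites.

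Condition (C1) covers proper conditional autoregressions on any graph of bounded degree, with any fixed dependence parameter below one. Condition (C2) allows entries of any sign on lattices and similar graphs. It covers the lattice Matérn fields of Lindgren, Rue and Lindström (2011) with fixed smoothness and with range bounded in lattice units. Throughout, $C$ denotes a constant that depends only on $\kappa$, $\Delta$ and $D$ and may change from line to line.

The algorithm sees the likelihood only through two kinds of *site integrals*:

$$\int_{c-\lambda}^{c+\lambda}\Big(\frac{s-c}{\lambda}\Big)^q\ell_i(s)e^{bs}\,ds
\qquad\text{and}\qquad
\omega_i(b)=\frac{\int s\,\ell_i(s)e^{bs-s^2/2}\,ds}{\int \ell_i(s)e^{bs-s^2/2}\,ds}.$$

Each counts as one operation, as does each real arithmetic operation, comparison, rounding, exponential and logarithm. Site integrals need not be exact. We say that a deterministic quadrature routine has *accuracy* $\zeta$ if it returns the first integral to within $\zeta$ times its value for $q=0$, and the second to within $1$. The data affect the cost only through the logarithm of

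$$M=2+\max_i|\omega_i(0)|.$$

## 4 Constructing a convergent approximation

We first derive an exact recursion for posterior means. We then insert a parameter $t$ in such a way that $t=0$ returns a rough starting value and $t=1$ returns the exact answer.

### 4.1 An exact recursion for posterior means

For a set $S$ of sites with complement $T$, and any $x\in\mathbb R^S$, let $\pi_{S,x}$ be the density on $\mathbb R^T$ given by

$$\frac1{Z_S(x)}\exp\Big(-\frac12y^TA_{TT}\,y-y^TA_{TS}\,x\Big)\prod_{i\in T}\ell_i(y_i),$$

and let $m_v(S,x)$, $v\in T$, be its means. This is the conditional distribution given $x_S=x$, and it is defined for every real $x$. It is again a model of the kind in Section 3, with the same constants and with exponentially tilted likelihoods. It depends on $x$ only through $A_{TS}x$. By (1) each $\omega_i$ is nondecreasing and 1-Lipschitz, so the value of $M$ for this model is at most $M+\|A_{TS}x\|_\infty$.

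To each $j\in T$ we attach a block $B\subset T$. Under (C1) we take $B=\{j\}$. Under (C2) we take the sites of $T$ within distance $R$ of $j$, for a constant $R$ chosen in Lemma 3. Put $S'=S\cup B$ and $T'=T\setminus B$. For a base point $a\in\mathbb R^B$ and a vector field $g$ on $\mathbb R^B$, define the path integral

$$\mathcal Pg(y)=\sum_{u=1}^{|B|}\int_{a_u}^{y_u}g_u(y_1,\dots,y_{u-1},s,a_{u+1},\dots,a_{|B|})\,ds .$$

The gradient of $y\mapsto\log Z_{S'}(x,y)$ has components

$$g^*_u(y)=-\sum_{v\in T'}A_{uv}\,m_v(S',(x,y)).$$

Hence the marginal density of the block under $\pi_{S,x}$ is

$$p(y)\propto\prod_{u\in B}\ell_u(y_u)\,\exp\Big\{-\frac12y^TA_{BB}\,y-(y-a)^TA_{BS}\,x+\mathcal Pg^*(y)\Big\}. \tag{4}$$

This expresses $m_j(S,x)$ through means at neighboring sites in smaller models.

If the recursion is stopped at depth $k$, of order $\log(1/\varepsilon)$, and each integral uses $G$ quadrature points, then the cost is at least $G^k$. Since $G$ must grow as $\varepsilon$ decreases, this is not polynomial. We will use a grid whose width does not depend on $\varepsilon$.

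### 4.2 A power series for a posterior mean

Fix a small $h>0$. Let $[y]$ be the point of the grid $(h\mathbb Z)^B$ nearest to $y$, and put $\xi=y-[y]$. The points with a common value of $[y]$ form a *cell*. The construction has three steps.

* Step 1: For $c\in(h\mathbb Z)^S$, compute starting values $a_v\in h\mathbb Z$ with $|a_v-m_v(S,c)|\le h$, by applying Lemma 2 of Appendix A to $\pi_{S,c}$. Their restriction to $B$ is the base point $a$.
* Step 2: Whenever the recursion conditions on $y$, condition on $[y]+t\xi$ instead.
* Step 3: Multiply the correction to the starting value by $t$. Also multiply the weight of each cell by $t^{\nu(y)}$, where $\nu(y)=\lfloor h\,\|[y]-a\|_\infty\rfloor$.

Fine detail within a cell, deep levels of the recursion and remote cells then contribute only to high powers of $t$.

Formally, we define functions $F_{S,c,j}(t,z)$ on the complex domain

$$\mathcal D_S=\{(t,z)\in\mathbb C\times\mathbb C^S:\ |t|<1+1/(2\kappa),\ \|z\|_\infty<h\}$$

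by induction on $|T|$:

$$\begin{aligned}
g_u(y)&=-\sum_{v\in T'}A_{uv}\,F_{S',(c,[y]),v}\big(t,(z,t\xi)\big),\\
W(y)&=t^{\nu(y)}\prod_{u\in B}\ell_u(y_u)\exp\Big\{-\frac12y^TA_{BB}\,y+\frac{1-t^2}2\,\xi^TA_{BB}\,\xi-(y-a)^TA_{BS}(c+z)+\mathcal Pg(y)\Big\},\\
F_{S,c,j}(t,z)&=a_j+t\,\frac{\int(y_j-a_j)W(y)\,dy}{\int W(y)\,dy}.
\end{aligned}\tag{5}$$

Here $0^0=1$. The term in $\xi^TA_{BB}\xi$ makes the integrals needed for the Taylor coefficients factor into site integrals. Write $F_j(t)=\sum_qf_qt^q$ for the function obtained when $S$ is empty.

**Proposition 1.** *Assume (3) and either (C1) or (C2). There are constants $h$ and $\Lambda$, depending only on $\kappa$, $\Delta$ and $D$, such that (5) is well defined and, for every $j$ and $k$,*

$$\Big|m_j-\sum_{q=0}^kf_q\Big|\le\Big(1+\frac1{2\kappa}\Big)^{-k}.$$

*The coefficients $f_0,\dots,f_k$ can be computed in $CN\Lambda^k\log M$ operations. Under (C1), $\log\Lambda$ is at most an absolute constant times $\log(\kappa\Delta)$.*

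*Proof.* See Appendix B. ∎

### 4.3 The algorithms

To compute a posterior mean, we fix the sites far from $j$ at their starting values and sum the series for the model that remains. To compute a marginal density, we insert such means into (4) with $B=\{j\}$. To compute $Z$, we remove the sites one at a time and multiply the normalizing constants of the successive marginal densities.

**Theorem 1.** *Assume (3) and either (C1) or (C2). There are constants $C$ and $\gamma$, depending only on $\kappa$, $\Delta$ and $D$, and deterministic algorithms with the following properties for all log-concave likelihoods in (2) and all $\varepsilon\in(0,1/2)$.*

*(a) All $N$ posterior means are computed to within $\varepsilon$, and all $N$ marginal posterior distributions to within $\varepsilon$ in total variation, in $CN\varepsilon^{-\gamma}\log M$ operations.*

*(b) A number $\hat Z$ with $|\hat Z/Z-1|\le\varepsilon$ is computed in $C(N/\varepsilon)^{\gamma}\log M$ operations.*

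*Site integrals of accuracy $(\varepsilon/N)^2/C$ suffice. Under (C1), $\gamma$ is at most an absolute constant times $\kappa\log(\kappa\Delta)$.*

*Proof.* See Appendix B. ∎

The marginal density of $x_j$ is returned as $\ell_j$ times the exponential of a piecewise linear function on an interval. The number of terms of the series is fixed in advance by $\kappa$ and $\varepsilon$, so there is no stopping rule to calibrate.

## 5 Application to disease mapping with unknown precisions

Suppose that region $i$ has $n_i$ neighbors, where $1\le n_i\le\Delta$. Let $Q_\rho$ have diagonal entries $n_i$, entries $-\rho$ for neighboring pairs, and zeros elsewhere. The model is

$$Y_i\mid\mu\sim\text{Poisson}(E_ie^{\mu_i}),\qquad \mu=X\beta+\theta+\phi,\qquad \theta\sim N(0,\tau_h^{-1}I),\qquad\phi\sim N\big(0,(\tau_cQ_\rho)^{-1}\big). \tag{6}$$

The precisions have fixed gamma priors, and $\beta$ has fixed dimension and a fixed normal prior. For some fixed $\rho_0<1$, the parameter $\rho$ is either a known number in $[0,\rho_0]$ or uniform on that interval. These priors are independent. The model of Haran and Tierney corresponds to $\rho=1$ without regressors.

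Given the hyperparameters, we can integrate out each $\theta_i$ and obtain a model of the form (2) that satisfies (C1) with $\kappa=2\Delta/(1-\rho_0)$. This value involves neither the precisions nor the data. As in INLA, the hyperparameters can then be handled by a grid. Their posterior need not be unimodal.

For $s\in(\mathbb R\cup\{\infty\})^N$, define the size of the problem as

$$n=N+\sum_iY_i+\max_i|\log E_i|+\max_{i,k}|X_{ik}|+\max_{i:\,s_i<\infty}|s_i|,$$

where an empty maximum is zero.

**Theorem 2.** *In model (6), for every data set and every $\varepsilon\in(0,1/2)$, a deterministic algorithm computes the marginal likelihood $\Pr(Y)$ to relative error $\varepsilon$, and the posterior probability $\Pr(\mu_i\le s_i\text{ for all }i\mid Y)$ to within $\varepsilon$. The number of operations is bounded by a polynomial in $n$ and $1/\varepsilon$ that depends only on $\Delta$, $\rho_0$, the dimension of $\beta$ and the priors.*

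*Proof.* See Appendix B. ∎

Here a site integral is an integral of an explicit function over the pair $(\theta_i,\phi_i)$. An evaluation of a gamma or normal distribution function also counts as one operation.

## 6 Discussion

For the models of Section 3, any prescribed accuracy can be reached with certainty at polynomial cost. The likelihood enters the proof only through the facts in Section 2.3 and the monotonicity of $(\log\ell_i)'$. This is why the result is indifferent to zero counts, censoring and conflict between the prior and the data.

Log-concavity cannot simply be dropped. Suppose each $\ell_i$ is concentrated near two distant points $\pm L$, and let $A$ be $I/2$ plus $1/(4\Delta)$ times an adjacency matrix. Then (3) and (C1) hold with $\kappa=4$, but for large $L$ an approximation to $Z$ determines the size of a maximum cut of the graph, which is NP-hard to find.

The main limitation is that the exponent depends on $\kappa$. If $\ell_i(s)e^{bs^2/2}$ is log-concave for a common $b>0$, this curvature can be moved into $A$, and an intrinsic prior of bounded precision is then covered. The Poisson likelihood has no such uniform curvature. Whether the intrinsic Poisson model has a deterministic polynomial-time scheme remains open. It is also open whether the cost in Theorem 1 can be made polynomial in $\kappa$.

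## Appendix A: Conditional means and starting values

Put $J=I-A$. Let $p_n=(1-1/\kappa)^n$ under (C1), and $p_n=(1+n)^{D/2}(1-1/\kappa)^n$ under (C2). For diagonal matrices $\Gamma_i$ with entries in $[0,1]$,

$$\|\Gamma_1J\,\Gamma_2J\cdots\Gamma_nJ\|_{\infty\to\infty}\le p_n. \tag{7}$$

Under (C1) this holds because the absolute row sums of $J$ are at most $1-1/\kappa$. Under (C2), each row of the product has Euclidean norm at most $(1-1/\kappa)^n$ and at most $(1+n)^D$ nonzero entries. The function $\psi(R)=\sum_{n\ge R}p_n$ decays exponentially, and $\psi(0)=\kappa$ under (C1).

The first lemma is a decay of correlations estimate of the type introduced by Helffer and Sjöstrand (1994).

**Lemma 1.** *(a) If $j\notin S$ and $x,x'\in\mathbb R^S$ agree at all sites at distance less than $R$ from $j$, then*

$$|m_j(S,x)-m_j(S,x')|\le\psi(R)\|x-x'\|_\infty .$$

*(b) Suppose $\|a-m\|_\infty\le K$, and let $O$ be the set of sites at distance at least $R\ge1$ from $j$. For $u\notin O$,*

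$$|m_u(O,a_O)-m_u|\le\psi\big(R-\operatorname{dist}(u,j)\big)\,(K+C\sqrt R).$$

*Proof.* (a) We may assume that each $V_i=-\log\ell_i$ is finite with a Lipschitz derivative. The general case follows by dominated convergence, because the Moreau envelopes of $V_i$ are convex, have this property, and increase to $V_i$ almost everywhere.

Run the Langevin diffusions for $\pi_{S,x}$ and $\pi_{S,x'}$ from the same point with the same Brownian motion. By strong convexity, their means converge to the means of these two distributions. Extend their difference $\eta(t)$ by zero on $S$, and extend $x-x'$ by zero on $T$. For $i\in T$,

$$\eta_i'(t)=-\{1+k_i(t)\}\eta_i(t)+\big[J\{\eta(t)+x-x'\}\big]_i,$$

where $k_i(t)\ge0$ is a difference quotient of $V_i'$. Therefore

$$\eta(t)=\int_0^te^{-(t-s)}\,\Gamma(t,s)J\{\eta(s)+x-x'\}\,ds,$$

where $\Gamma(t,s)$ is diagonal, has entries in $[0,1]$ and vanishes on $S$. Iterating this equation writes $\eta(t)$ as a series. Its $n$th term is an integral of vectors $\Gamma_1J\cdots\Gamma_nJ(x-x')$ against a measure of mass at most one. The $j$th entry of that term is zero for $n<R$. Now apply (7) and let $t\to\infty$.

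(b) We have $m_u=E_\pi m_u(O,x_O)$. The function $m_u(O,\cdot)$ depends only on the sites at distance exactly $R$ from $j$, and there are at most $\Delta^R$ of them. By (1), the expected maximum of $|x_v-a_v|$ over these sites is at most $K+\{2\kappa\log(2\Delta^R)\}^{1/2}$. Apply (a). ∎

**Lemma 2.** *For fixed $h\in(0,1]$, a vector $a\in(h\mathbb Z)^N$ with $\|a-m\|_\infty\le h$ can be computed in $C_hN\log M$ operations, using site integrals of accuracy $1/C_h$. Here $C_h$ may also depend on $h$. Moreover $\|m\|_\infty\le CM$.*

*Proof.* We first show that

$$|m_j-\omega_j((Jm)_j)|\le C. \tag{8}$$

Given the other sites, $x_j$ has density proportional to $\ell_j(s)\exp(bs-A_{jj}s^2/2)$, where $b=\sum_{v\ne j}J_{jv}x_v$. By (1), the mean of this density is $\kappa$-Lipschitz in $b$, and $E|b-Eb|\le C$. Hence $m_j$ is within $C$ of the mode $s^*$ of the density at $b=Eb$. Multiplying that density by $\exp\{-J_{jj}(s-s^*)^2/2\}$ does not move its mode, so $|\omega_j(Eb+J_{jj}s^*)-s^*|\le1$. Since $\omega_j$ is 1-Lipschitz, (8) follows.

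By (8), $m=\Gamma Jm+b'$ for some diagonal $\Gamma$ with entries in $[0,1]$ and some $b'$ with $\|b'\|_\infty\le CM$. Then (7) gives $\|m\|_\infty\le CM$.

Now start from $a^{(0)}=0$ and iterate $a^{(n+1)}_j=\omega_j((Ja^{(n)})_j)$, allowing an error of $1$ in each evaluation. By (8),

$$a^{(n+1)}-m=\Gamma_nJ(a^{(n)}-m)+b_n,\qquad\|b_n\|_\infty\le C.$$

By (7), after $C\log M$ iterations we have a vector $\bar a$ with $\|\bar a-m\|_\infty\le C$.

To refine the $j$th entry, fix the sites at distance at least $R_h$ from $j$ at $\bar a$. By Lemma 1(b), for a large constant $R_h$ this changes the mean at $j$ by at most $h/4$, and it leaves all remaining means within $C_h$ of $\bar a$. The remaining set $U$ of sites has size at most $C_h$. Its density is proportional to

$$\exp\{-\tfrac12(y-\bar a)^TA_{UU}(y-\bar a)\}\prod_{u\in U}\ell_u(y_u)e^{b_uy_u}$$

for known numbers $b_u$. Restrict it to a large cube centered at $\bar a$, and divide that cube into small cubes. On each small cube, replace $y_j$ and the first factor by their values at the center. By (1), the two side lengths can be chosen independently of the likelihoods and of $N$ so that the mean at $j$ changes by at most $h/8$. What remains to be computed are products of site integrals with $q=0$, and accuracy $1/C_h$ adds at most another $h/8$. Finally, round to $h\mathbb Z$. ∎

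## Appendix B: Proofs

Proposition 1 rests on the next three lemmas, and a fourth deals with inexact integrals. We keep the notation of Section 4. Let $\partial B$ be the set of sites of $B$ with a neighbor in $T'$.

**Lemma 3.** *There are weights $w(S,j)\in[1,\kappa]$, and under (C2) a constant radius $R$, with the following property. Let $y$ have the density (4), and let $\|a-Ey\|_\infty\le1$. For $v\in T'$, let $f_v$ be a measurable complex function of $y_{\partial B}$ with $|f_v|\le w(S',v)$, and put $e_u=\sum_{v\in T'}A_{uv}f_v$. Then*

$$\big|E\{(y_j-Ey_j)\,\mathcal Pe(y)\}\big|\le(1-1/\kappa)\,w(S,j).$$

*Proof.* Assume (C1). We use sums over walks, as Malioutov, Johnson and Willsky (2006) do for Gaussian models. Let $|J_{TT}|$ be the matrix of absolute values of the entries of $J_{TT}$, and put

$$G=\sum_{n\ge0}|J_{TT}|^n,\qquad w(S,j)=\sum_{v\in T}G_{jv}.$$

Then $1\le G_{jj}\le w(S,j)\le\kappa$, and (1) gives $\operatorname{Var}(y)\le(A_{TT}^{-1})_{jj}\le G_{jj}$. Splitting each walk from $j$ at its last visit to $j$ gives

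$$w(S,j)=G_{jj}(1+L),\qquad L=\sum_{v\in T'}|A_{jv}|\,w(S',v).$$

The function $\mathcal Pe$ of one variable is $L$-Lipschitz. If $y'$ is an independent copy of $y$, the quantity to be bounded is

$$\tfrac12\big|E(y-y')\{\mathcal Pe(y)-\mathcal Pe(y')\}\big|\le L\operatorname{Var}(y)\le w(S,j)-G_{jj}\le(1-1/\kappa)\,w(S,j).$$

Now assume (C2), and take $w=1$. Since $e_u=0$ for $u\notin\partial B$, the function $\mathcal Pe$ depends only on $y_{\partial B}$. It satisfies $|\mathcal Pe(y)|\le\Delta\|y-a\|_1$. All sites of $\partial B$ are at distance $R$ from $j$. By Lemma 1(a), $\varphi(y)=E(y_j\mid y_{\partial B})$ is therefore $\psi(R)$-Lipschitz in the maximum norm. By (1) and the Cauchy–Schwarz inequality, the quantity to be bounded is

$$\big|E\{\varphi(y)-\varphi(y')\}\mathcal Pe(y)\big|\le2\kappa\Delta\,|B|^2\psi(R)\le2\kappa\Delta(1+R)^{2D}\psi(R).$$

Choose $R\ge1$ so that this is at most $1/2$. ∎

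From now on $d$ is a constant bound on the size of the blocks, with $d=1$ under (C1).

**Lemma 4.** *Let $h=\delta^2$, where $\delta\le1/(2\kappa^2)$ is a sufficiently small constant. Then each $F_{S,c,j}$ is well defined and holomorphic on $\mathcal D_S$, depends on $(c,z)$ only through $A_{TS}c$ and $A_{TS}z$, and satisfies*

$$|F_{S,c,j}(t,z)-m_j(S,c)|\le\delta\,w(S,j). \tag{9}$$

*For real $z$, $F_{S,c,j}(1,z)=m_j(S,c+z)$. Under (C1), $1/\delta$ can be taken to be an absolute power of $\kappa$.*

*Proof.* We use induction on $|T|$. When $T'$ is empty the sums over $T'$ vanish and the same argument applies. The constants below do not depend on $\delta$. Under (C1) they are bounded by absolute powers of $\kappa$, because $d=1$, $\psi(0)=\kappa$ and $\sum_{v\neq j}|A_{jv}|\le1$.

Let $p$ and $g^*$ be as in (4) with $x=c$, and let $E$ denote expectation under $p$. Up to a positive constant factor, $W=p\,t^\nu e^H$, where

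$$H=\mathcal P(g-g^*)-(y-a)^TA_{BS}\,z+\tfrac12(1-t^2)\,\xi^TA_{BB}\,\xi .$$

Put

$$f_v(y)=\delta^{-1}\big\{m_v(S',(c,[y]))-F_{S',(c,[y]),v}(t,(z,t\xi))\big\}.$$

By the induction hypothesis, these functions satisfy the conditions of Lemma 3. Let $e$ be the corresponding vector field. Lemma 1(a) gives $|m_v(S',(c,[y]))-m_v(S',(c,y))|\le\psi(0)h$, so $\|g-g^*-\delta e\|_\infty\le C\delta^2$. Writing $r=1+\|y-a\|_1$, we obtain

$$|\mathcal Pe|\le Cr,\qquad|H-\delta\mathcal Pe|\le C\delta^2r.$$

Also $\nu\le\delta^2r$ and $|t^\nu-1|\le3\nu2^\nu$. Together with $|e^H-1-H|\le|H|^2e^{|H|}$, these bounds give

$$|t^\nu e^H-1-\delta\mathcal Pe|\le C\delta^2r^2e^{C\delta r}. \tag{10}$$

The base point is within $h$ of $Ey$ in each coordinate. Hence $|y_j-Ey_j|\le r$, and (1) gives $E(r^3e^{C\delta r})\le C$ for small $\delta$. By (10) and Lemma 3,

$$|E(t^\nu e^H)-1|\le C\delta,\qquad\big|E\{(y_j-Ey_j)\,t^\nu e^H\}\big|\le(1-1/\kappa)\,\delta w(S,j)+C\delta^2. \tag{11}$$

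For small $\delta$ the denominator in (5) is therefore nonzero. Both integrals are holomorphic, since (10) supplies an integrable bound that is uniform on $\mathcal D_S$. Since $Ey_j=m_j(S,c)$,

$$F_{S,c,j}-m_j(S,c)=(1-t)(a_j-Ey_j)+t\,\frac{E\{(y_j-Ey_j)\,t^\nu e^H\}}{E(t^\nu e^H)}.$$

Now $|t|(1-1/\kappa)\le1-1/(2\kappa)$, so the modulus of the right side is at most

$$\{1-1/(2\kappa)\}\,\delta w(S,j)+C\delta^2.$$

As $w\ge1$, this proves (9) once $\delta\le1/(2\kappa C)$.

The starting values depend on $c$ only through $A_{TS}c$, so the claim about dependence on $(c,z)$ follows from (5) and the induction hypothesis. If $t=1$ and $z$ is real, the induction hypothesis shows that $W$ is proportional to (4) with $x=c+z$. This gives $F_{S,c,j}(1,z)=m_j(S,c+z)$. ∎

**Lemma 5.** *The Taylor polynomial of $F_j$ of degree $k$ can be computed in $CN\Lambda^k\log M$ operations, where $\Lambda=C_d\,\Delta h^{-2d}$ and $C_d$ depends only on $d$.*

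*Proof.* A *call of order $q$* returns the Taylor polynomial of some $F_{S,c,j}$ of total degree $q$ in $(t,z)$. It begins by computing the starting values, and if $q=0$ it returns $a_j$.

If $q\ge1$, the two integrals in (5) are needed to degree $q-1$. Their sums over cells converge uniformly, so they may be expanded term by term. Cells with $\nu\ge q$ contribute nothing. On a cell with $\nu<q$, the exponent of $W$ is needed to degree $q-1-\nu$. The path that defines $\mathcal Pg$ on this cell meets only cells with the same or a smaller value of $\nu$. The substitution of $t\xi$ for the new variables preserves total degree. It is thus enough to make, for each cell with $\nu<q$, one call of order $q-1-\nu$ for each of the at most $d\Delta$ neighbors of $B$ in $T'$.

At most $\{3(\nu+1)/h^2\}^d$ cells have a given value of $\nu$. The total number $K(q)$ of calls generated by a call of order $q$ therefore satisfies

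$$K(q)\le1+d\Delta(3/h^2)^d\sum_{\nu=0}^{q-1}2^{d\nu}K(q-1-\nu).$$

By induction, $K(q)\le\{4d\Delta(6/h^2)^d\}^q$.

It remains to bound the work within a call. On a fixed cell, the part of the exponent of degree zero in $(t,z)$ is affine in $\xi$. Indeed, at the origin $g$ is constant on cells and the quadratic terms in $\xi$ cancel. The part of degree $i\ge1$ is a polynomial in $\xi$ of degree at most $i+1$. After the exponential is expanded, each required coefficient is the integral over the cell of $\prod_u\ell_u(y_u)e^{b_uy_u}$ times a polynomial in $\xi$ of degree at most $2k+1$. This is a linear combination of products of site integrals.

The recursion has depth at most $k$, so $|S|\le dk$. The polynomials involved then have at most $2^{(d+1)k+1}(2k+2)^d$ monomials. Truncated products, exponentials and reciprocals cost a fixed power of this number, and a call handles at most $C(k+1)^d$ cells.

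Finally, each newly fixed value is within $Ck$ of a starting value, and starting values are bounded by $C(M+\|c\|_\infty)$. Thus $\log(M+\|c\|_\infty)\le\log M+Ck$ in every call, and Lemma 2 costs $CN(k+\log M)$. Multiplying these bounds proves the lemma. ∎

**Lemma 6.** *If site integrals have accuracy $\zeta\le1/C$, the sum of the coefficients returned in Lemma 5 is within $\{1+1/(2\kappa)\}^{-k}+C\zeta$ of $m_j$.*

*Proof.* Lemma 2 still supplies valid starting values. These determine the tilts $b_u$ in the proof of Lemma 5, and hence the error that the routine would make in every moment on every cell. Multiply all these errors by a complex number $\sigma$ with $|\sigma|<\delta^2/\zeta$. In (5), define the integral over each cell by expanding in powers of $\xi$ and using the perturbed moments. Then $\sigma=0$ gives the exact construction, and $\sigma=1$ gives the function whose coefficients the algorithm returns.

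We claim that (9) still holds and that the functions are also holomorphic in $\sigma$. We repeat the induction in Lemma 4, with the same normalization of $W$. The routine is deterministic, so the dependence on $(c,z)$ is still only through $A_{TS}c$ and $A_{TS}z$.

On a cell, write $W=W_0\,t^\nu e^{H_1}$, where $W_0$ consists of the likelihoods and the exponential of the degree zero part of the exponent. Evaluate $r$ at the center of the cell. Then $W_0\le pe^{C\delta r}$. Since $|t|<5/4$, the function $H_1$ is holomorphic in $\xi$ for $\|\xi\|_\infty<3h/4$. On that set $|H_1|\le C\delta r$, by (9) for the smaller models.

By Cauchy's estimate, the coefficient of $(2\xi/h)^q$ in either $t^\nu e^{H_1}$ or $(y_j-Ey_j)t^\nu e^{H_1}$ is at most $Cre^{C\delta r}(2/3)^{|q|}$, for every multi-index $q$. The error in the corresponding product of moments is at most $C|\sigma|\zeta$ times the integral of $W_0$ over the cell. After summing over $q$ and over cells, the two expectations in (11) change by at most $C|\sigma|\zeta\le C\delta^2$. So (11) holds with a larger constant, which we allow for when choosing $\delta$. This proves the claim.

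By (9) and the Schwarz lemma in $\sigma$, the values of $F_j(1)$ at $\sigma=1$ and $\sigma=0$ differ by at most $2\kappa\zeta/\delta$. The second value is $m_j$. The truncation error at $\sigma=1$ is bounded using (9), as in the next proof. ∎

*Proof of Proposition 1.* By Lemma 4, $F_j(1)=m_j$, and $|F_j-m_j|\le\kappa\delta$ on the disc of radius $1+1/(2\kappa)$. Cauchy's estimate gives $|f_q|\le\kappa\delta\{1+1/(2\kappa)\}^{-q}$ for $q\ge1$. The sum over $q>k$ is at most $2\kappa^2\delta\{1+1/(2\kappa)\}^{-k}$, and $2\kappa^2\delta\le1$. Lemma 5 gives the cost. The bound on $\Lambda$ under (C1) follows from the last statement of Lemma 4. ∎

*Proof of Theorem 1.* Compute $a$ once by Lemma 2.

*Means.* For each $j$, fix the sites at distance at least $R'$ from $j$ at $a$. By Lemma 1(b), the choice $R'=\lceil4\kappa\log(1/\varepsilon)+C\rceil$ changes the mean at $j$ by at most $\varepsilon/3$. This remains true if $a$ is only within $C\log(1/\varepsilon)$ of the means. The remaining model has at most $\Delta^{R'}$ sites. Apply Proposition 1 to it with $k$ of order $\kappa\log(1/\varepsilon)$, and use Lemma 6 if the integrals are inexact. The cost for one site is $C\varepsilon^{-\gamma}\log M$, where $\gamma$ is an absolute multiple of $\kappa\log(\Delta\Lambda)$.

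*Marginals.* Define

$$\Psi(s)=-\tfrac12A_{jj}s^2+\log Z_{\{j\}}(s)-\log Z_{\{j\}}(a_j).$$

The marginal density of $x_j$ is proportional to $\ell_je^\Psi$, and

$$\frac{Z}{Z_{\{j\}}(a_j)}=\int\ell_j(s)e^{\Psi(s)}ds,\qquad\Psi'(s)=-A_{jj}s-\sum_{v\ne j}A_{jv}\,m_v(\{j\},s). \tag{12}$$

The value $\Psi(a_j)$ is known, and $\Psi'$ is $C$-Lipschitz by Lemma 1(a). For small $\varepsilon'$, (1) shows that the interval $|s-a_j|\le C\log(1/\varepsilon')$ carries all but $\varepsilon'$ of the marginal mass. For $s$ in this interval, Lemma 1(a) shows that $a$ is within $C\log(1/\varepsilon')$ of the means of $\pi_{\{j\},s}$. The preceding step can therefore evaluate $\Psi'$ to within $C\varepsilon'$ on a grid of spacing $\varepsilon'$.

Integrating the resulting step function gives a piecewise linear function within $C\varepsilon'\log(1/\varepsilon')$ of $\Psi$ on the interval. We obtain the marginal density, and the integral in (12), with total variation error and relative error at most $C\varepsilon'\log(1/\varepsilon')$. Taking $\varepsilon'=\varepsilon^2/C$ proves (a).

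*The normalizing constant.* Take $\varepsilon'=(\varepsilon/N)^2/C$, so that the ratio in (12) is found to relative error $\varepsilon/(2N)$. Its denominator is the normalizing constant of a model with $N-1$ sites, so the step can be repeated $N$ times. Each step multiplies $M$ by at most $C$, and hence $\log M$ grows by at most $CN$ in total. The product of the $N$ ratios gives (b).

These steps multiply $\gamma$ by an absolute constant, and site integrals of accuracy $\varepsilon'/C$ suffice throughout. ∎

*Proof of Theorem 2.* Constants may now depend on $\Delta$, $\rho_0$, the dimension of $\beta$ and the priors. Put $\lambda=(\log\tau_h,\log\tau_c,\rho,\beta)$, omitting $\rho$ if it is known, and define

$$L_s(\lambda)=\Pr(Y,\ \mu\le s\mid\lambda),\qquad L(\lambda)=\Pr(Y\mid\lambda)\le1.$$

*Truncation.* Consider the event that both precisions lie in $[1,2]$, that $\|\beta\|_\infty\le1$ and $\|\phi\|_\infty\le1$, and that $|\mu_i+\log E_i|\le1$ for all $i$. The last condition asks each $\theta_i$ to lie in an interval of length 2 within $Cn$ of the origin. The event therefore has prior probability at least $\exp(-Cn^3)$. On it, the $i$th Poisson probability is at least $\exp(-e-Y_i)/Y_i!$. Hence $\Pr(Y)\ge\exp(-Cn^3)$.

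Choose $U=Cn^3+\log(1/\varepsilon)$ so that $e^{-U}\le\varepsilon\Pr(Y)/10$. The box on which both precisions lie in $[e^{-CU},CU]$ and $\|\beta\|_\infty\le CU$ has prior probability at least $1-e^{-U}$. We restrict $\lambda$ to this box.

*Discretization.* In the variables $(\mu,\phi)$, the parameter $\lambda$ enters only through their Gaussian density. Put $\chi=\tau_h\theta^T\theta+\tau_c\phi^TQ_\rho\phi$. Direct differentiation shows that, on the box, the gradient in $\lambda$ of the logarithm of this density has norm at most $CU^2(N+\chi)$.

Given $\lambda$, the prior distribution of $\chi$ is chi-squared with $2N$ degrees of freedom. By Jensen's inequality,

$$\exp\{E(\chi\mid Y,\lambda)/4\}\le E(e^{\chi/4}\mid Y,\lambda)\le2^N/L.$$

Since $L\log(1/L)\le UL+e^{-U}$, it follows that

$$\|\nabla L_s\|\le CU^2L\{N+\log(1/L)\}\le CU^3(L+e^{-U}).$$

The same bound holds for $\nabla L$, so $\log(L+e^{-U})$ is $CU^3$-Lipschitz on the box.

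Divide the box into rectangles of diameter at most $\varepsilon/(CU^3)$. There are polynomially many of them. On each, the oscillation of $L_s$ is at most $\varepsilon/20$ times the minimum of $L+e^{-U}$. Sum the values of $L_s$ at the centers, weighted by the prior probabilities of the rectangles. The result differs from the integral of $L_s$ against the prior over the box by at most $\varepsilon\Pr(Y)/10$.

*Evaluation.* At a center, put $x=(2\Delta\tau_c)^{1/2}\phi$ and $A=Q_\rho/(2\Delta)$. Then (3) and (C1) hold with $\kappa=2\Delta/(1-\rho_0)$. The functions

$$\ell_i(x_i)=\Pr(Y_i,\ \mu_i\le s_i\mid x_i,\lambda)$$

are log-concave by Prékopa's theorem, and $L_s=(2\pi)^{-N/2}|A|^{1/2}Z$. The determinant costs $O(N^3)$ operations.

To bound $M$, let $b_i$ be the mean of $\ell_i$ under the standard normal distribution. Since $\ell_i\le1$, Jensen's inequality gives $\exp\{\omega_i(0)^2/4\}\le\sqrt2/b_i$. In the integral defining $b_i$, the variable $\mu_i$ is normal, with mean at most $CU^2$ in absolute value and variance in $[1/(CU),e^{CU}]$. Restricting it to $[-n-1,-n]$ gives $b_i\ge\exp(-U^C)$. Hence $\log M\le C\log U$.

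Theorem 1(b) now computes each value of $L_s$ to relative error $\varepsilon/10$ at polynomial cost. Adding the three errors gives $\Pr(Y,\mu\le s)$ to within $\varepsilon\Pr(Y)/3$. Taking every $s_i=\infty$ gives $\Pr(Y)$ to the same accuracy. The ratio of the two results is within $\varepsilon$ of the posterior probability. ∎
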